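# Condition-number-free error bounds for scaled underdamped Langevin MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zajic showed that if the Hessian of a potential stays close to a fixed matrix $H$, then underdamped Langevin MCMC with friction proportional to $H$ reaches Wasserstein accuracy $\varepsilon$ in $\widetilde O(\kappa\sqrt{d/m}/\varepsilon)$ steps. We prove that the same algorithm samples the target in $\widetilde O(1+\sqrt{\operatorname{tr}H^{-1}}/\varepsilon)$ steps, with no dependence on the condition number $\kappa$. Up to the logarithm, no choice of its parameters does better. The bound is a case of one that needs no closeness hypothesis. A modified step replaces $\operatorname{tr}H^{-1}$ by $m^2\operatorname{tr}H^{-3}$. Using it, we replace the dimension in the recent subpolynomial sampling bounds by $m^p\operatorname{tr}H^{-p}$, for any $p<3$, at the cost of a squared logarithm.

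## 1. Introduction

Non-asymptotic bounds for Langevin Markov chain Monte Carlo (MCMC) say how many gradient evaluations suffice to sample a density $\pi\propto e^{-f}$ on $\mathbb R^d$ to accuracy $\varepsilon$. When $mI\preceq\nabla^2f\preceq LI$, they are usually expressed through $d$ and the condition number $\kappa=L/m$. Both are large when many directions are tightly constrained and a few are not.

Two errors enter such a bound: the distance of the diffusion from equilibrium, and the error of time discretization. Zajic [1] removed $\kappa$ from the first by making the friction proportional to a matrix $H$ that approximates the Hessian. It remained in the second, so his bound is linear in $\kappa$, where that of Cheng et al. [2] is quadratic.

We prove four results.

1. For the algorithm and scaling of [1], the condition number disappears altogether. For the position marginal, $d/m$ improves to $\operatorname{tr}H^{-1}$. The theorem also allows Hessians of arbitrary oscillation.
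2. The resulting count $\sqrt{\operatorname{tr}H^{-1}}/\varepsilon$ is optimal, up to a logarithm, over all friction matrices, masses and step sizes.
3. A modified step, still with one gradient, needs only $\widetilde O(1+m\sqrt{\operatorname{tr}H^{-3}}/\varepsilon)$ iterations.
4. Combining this step with a general-purpose sampler gives a gradient count that is subpolynomial in $1/\varepsilon$ and in $d_p=m^p\operatorname{tr}H^{-p}\le d$, up to a squared logarithm, for any $p<3$.

These should also be compared with changing variables by $H^{1/2}$ and calling the best available sampler. That removes $\kappa$ but keeps the full dimension. It costs $\widetilde O((d/m\varepsilon^2)^{1/3})$ gradients with the randomized midpoint method [3] and $\widetilde O((d/m\varepsilon^2)^{1/4})$ with the exponential midpoint method [4]. In total variation it costs $(d/\varepsilon)^{o(1)}$, by the work of OpenAI [5] and Guo et al. [6]. At fixed total variation accuracy the worst-case cost is $\exp((\log d)^{1/2+o(1)})$ [7], so substantial further gains must use the spectrum of $H$. Our fourth result does so. At fixed Wasserstein accuracy it gives $O(\log^2d)$ gradients once the eigenvalues grow like $i^s$ with $s>1/3$. For a flat spectrum it gives no gain over [5, 6].

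Section 2 recalls the bound of [1] and describes the algorithms. Section 3 states and proves the theorems, with the supporting lemmas at its end.

Several earlier works are close to ours. Pedrotti and Whalley [8] proved a first-order bias bound for the overdamped Euler scheme by means of a discrete Poisson corrector. We borrow this idea. Our process is not reversible and its friction coefficients have unbounded ratios, so the corrector needs a different estimate. For scalar friction, Kim et al. [9] analyze the present scheme up to the overdamped limit, and Bou-Rabee [10] gives a Gaussian lower bound. Bounds polynomial in traces of Hessian upper bounds appear in [11, 12]. Schuh [13] integrates a quadratic part of the potential exactly, and our modified step is modeled on the subtraction of a Gaussian solution in [14]. Lemma 2 adapts the forward-backward martingale decomposition of Lyons and Zheng [15]. Lemma 3 uses a coupling by change of measure, as in Guillin and Wang [16]. Separating a low-dimensional block from a nearly Gaussian one is the principle of [17].

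## 2. Background and Algorithm

For $u,\gamma>0$ and a symmetric matrix $A\succ0$, the scaled underdamped Langevin equation is

$$dx_t=v_t\,dt,\qquad dv_t=-\gamma Av_t\,dt-u\nabla f(x_t)\,dt+\sqrt{2\gamma uA}\,dB_t. \tag{1}$$

Its invariant law is $p^*=\pi\otimes N(0,uI)$. As in [1], we assume throughout:

(A1) $f\in C^2(\mathbb R^d)$ and $\nabla f$ is $L$-Lipschitz.

(A2) $f$ is $m$-strongly convex.

Let $x^*$ be the minimizer of $f$, and let the initial point satisfy $|x^0-x^*|\le\mathcal D$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $W_2$ for the Euclidean Wasserstein distance of order 2. The positive constants $c,C$ are universal and may change from line to line.

Fix a symmetric matrix $H\succ0$ with eigenvalues $\lambda_i$, and let $\mu=\min_i\lambda_i$. The additional hypothesis of [1] is

(A3) $\|\nabla^2f(x)-H\|\le\Theta\mu$ for all $x$, where $\Theta\le1/2$.

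In [1] the matrix $H$ is a value of the Hessian, so that $\mu\ge m$. We do not require this.

For a step size $\delta$, put $\underline t=\delta\lfloor t/\delta\rfloor$.

**Algorithm 1** (Zajic). Start from $(\tilde x_0,\tilde v_0)=(x^0,0)$. At the times $\delta,2\delta,\dots,n\delta$, sample the solution of

$$d\tilde x_t=\tilde v_t\,dt,\qquad d\tilde v_t=-\gamma A\tilde v_t\,dt-u\nabla f(\tilde x_{\underline t})\,dt+\sqrt{2\gamma uA}\,dB_t. \tag{2}$$

**Algorithm 2.** Draw $(\bar x_0,\bar v_0)\sim N(0,H^{-1})\otimes N(0,uI)$. Let $(\bar x,\bar v)$ solve (1) for the potential $\frac12\langle x,Hx\rangle$. Run Algorithm 1 with the same Brownian motion, replacing $\nabla f(\tilde x_{\underline t})$ in (2) by
$$\nabla f(\tilde x_{\underline t})+H(\bar x_t-\bar x_{\underline t}).$$

In both cases the equations are linear within a step. A step therefore consists of one gradient evaluation and one Gaussian draw. We write $p^{(n)}$ for the law of $(\tilde x_{n\delta},\tilde v_{n\delta})$ and $\pi^{(n)}$ for that of $\tilde x_{n\delta}$.

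The result to be improved is [1, Theorem 1]. Assume (A3) with $\Theta<1/2$, and take $\gamma=1$, $u=2/\mu$, $A=uH$. For small $\varepsilon$ and a suitable $\delta$, it gives $W_2(p^{(n)},p^*)\le\varepsilon$ for Algorithm 1 whenever

$$n\ge\frac{C\,L/\mu}{\varepsilon(1-2\Theta)^2}\sqrt{\frac dm+\mathcal D^2}\;\log\frac{16(2d/m+\mathcal D^2)}{\varepsilon}.$$

We use three standard facts.

- A stationary solution of (1) on $[0,T]$ has the same law as $(x_{T-t},-v_{T-t})_t$ [18, Section 2.2].
- If $\nabla^2f\succeq M\succ0$, then $\operatorname{Cov}(\pi)\preceq M^{-1}$ (the Brascamp–Lieb inequality).
- If $f_1,f_2$ are $\lambda$-strongly convex with Lipschitz gradients and $\pi_j\propto e^{-f_j}$, then synchronous coupling of the overdamped diffusions gives

$$W_2(\pi_1,\pi_2)\le\lambda^{-1}\sup|\nabla f_1-\nabla f_2|. \tag{3}$$

Theorem 4, and nothing else, also uses the following case of [6, Theorem 3], which builds on [5].

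**Theorem A.** *For each $\nu>0$ there is a constant $C_\nu$ with the following property. Let $F\in C^2(\mathbb R^k)$, $k\ge2$, satisfy $\varkappa^{-1}I\preceq\nabla^2F\preceq I$. Given a point $z_0$ and $0<\tau<1/4$, one can sample the density proportional to $e^{-F}$ within total variation $\tau$ using at most $C_\nu\varkappa(k+\varkappa+\tau^{-1}+|\nabla F(z_0)|^2)^\nu$ gradient evaluations.*

## 3. Theorem Statements and Proofs

We replace (A3) by the following condition on symmetric matrices $M,H,S$.

(A4) $0\prec M\preceq\nabla^2f(x)\preceq S$ for all $x$, and $M\preceq H\preceq S\preceq\frac32H$.

This places no restriction on $f$, since any pair of bounds $M,S$ can be used with $H=S$. Set

$$\kappa_H=\lambda_{\max}(M^{-1}H),\qquad r=\operatorname{tr}\big(H^{-1}(S-M)\big),\qquad \ell=\|S-M\|,$$

$$\mathcal E^2=\operatorname{tr}H^{-1}+\frac{\kappa_Hr}{\mu},\qquad \mathcal R^2=\Big(1+\frac\ell\mu\Big)(\mathcal D^2+\kappa_H\mathcal E^2).$$

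**Theorem 1.** *Assume (A4). Run Algorithm 1 with $\gamma=1$, $u\ge2/\mu$, $A=uH$ and $\delta\le c$. Then for all $n$,*

$$W_2(\pi^{(n)},\pi)\le C\delta\,\mathcal E+C\mathcal R\,e^{-cn\delta/\kappa_H}. \tag{4}$$

*If $u=2/\mu$ and $n\delta\ge1$, then also*

$$W_2(p^{(n)},p^*)\le C\delta\sqrt{\kappa_Hd/\mu}+C\mathcal R\,e^{-cn\delta/\kappa_H}. \tag{5}$$

*In particular, assume (A3), let $\varepsilon>0$, and take $\delta=c\min\{1,\varepsilon/\sqrt{\operatorname{tr}H^{-1}}\}$. Then $W_2(\pi^{(n)},\pi)\le\varepsilon$ for all*

$$n\ge C\Big(1+\frac{\sqrt{\operatorname{tr}H^{-1}}}{\varepsilon}\Big)\log\Big(2+\frac{\mathcal D+\sqrt{\operatorname{tr}H^{-1}}}{\varepsilon}\Big).$$

*For $u=2/\mu$, the same holds for $W_2(p^{(n)},p^*)$ with $d/\mu$ in place of $\operatorname{tr}H^{-1}$.*

**Remark:** Compared with [1], the factors $L/\mu$ and $(1-2\Theta)^{-2}$ are gone, $\mathcal D$ enters only logarithmically, and $\varepsilon$ is arbitrary. The theorem also applies when (A3) fails. If $S/K\preceq\nabla^2f\preceq S$ and $M=S/K$, $H=S$, it gives $\widetilde O\big(K(1+\sqrt{d/\lambda_{\min}(M)}/\varepsilon)\big)$ steps. Here $\Theta$ can be of order $\kappa$ even for $K=2$.

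**Proof:** Under (A3), take $M=H-\Theta\mu I$ and $S=H+\Theta\mu I$. Then $\kappa_H\le2$, $\ell\le\mu$ and $\mathcal E^2\le3\operatorname{tr}H^{-1}$. So it suffices to prove (4) and (5).

Mollifying $f$ preserves (A3) and (A4) and changes $\nabla f$ by a uniformly small amount. It therefore changes $x^*$, the $n$th iterate and, by (3), the law $\pi$ arbitrarily little. We may thus assume that $f$ is smooth, with bounded derivatives of each order at least two. We work in an eigenbasis of $H$.

*The error equation.* Put $X=H^{1/2}x$, $V=H^{1/2}A^{-1}v$ and $U(X)=f(H^{-1/2}X)$. Equation (1) becomes

$$dX=AV\,dt,\qquad dV=-AV\,dt-\nabla U(X)\,dt+\sqrt2\,dB. \tag{6}$$

Here $A=\operatorname{diag}(a_i)$ with $a_i\ge2$, and $\alpha I\preceq\nabla^2U\preceq\frac32I$ with $\alpha=1/\kappa_H\le1$. No upper bound on $A$ will be used.

Let $(X,V)$ be a stationary solution, with filtration $(\mathcal F_t)$. Let $(\tilde X,\tilde V)$ be the algorithm in these coordinates, driven by the same $B$. Put $z=\tilde X-X$ and $w=\tilde V-V$. An index $k$ on a process denotes its value at time $k\delta$. Let $K_k$ be the average of $\nabla^2U$ over the segment from $X_k$ to $\tilde X_k$. On $[k\delta,(k+1)\delta)$,

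$$\dot z=Aw,\qquad \dot w=-Aw-K_kz_k+\xi_t,\qquad \xi_t=\nabla U(X_t)-\nabla U(X_{\underline t}). \tag{7}$$

By Lemma 4 and $u\operatorname{tr}A^{-2}\le\frac12\operatorname{tr}H^{-1}$,

$$R_0^2:=E|H^{-1/2}z_0|^2+E|H^{-1/2}w_0|^2\le C(\mathcal D^2+\kappa_H\mathcal E^2).$$

Write $\Pi=I-e^{-A\delta}$. If $\dot\rho=A\sigma$ and $\dot\sigma=-A\sigma-g$ with $g$ constant, then one step sends

$$(\rho+\sigma,\ \sigma)\ \mapsto\ \big(\rho+\sigma-\delta g,\ (I-\Pi)\sigma-\Pi A^{-1}g\big). \tag{8}$$

*The linear part.* Let $(\phi,\omega)$ solve (7) with $K_k$ replaced by $I$, keeping the forcing $\xi$ and the initial value $(z_0,w_0)$. Put $\zeta=\phi+\omega$. The coordinates decouple:

$$\binom{\zeta^i_{k+1}}{\omega^i_{k+1}}=F_i\binom{\zeta^i_k}{\omega^i_k}+\int_{k\delta}^{(k+1)\delta}\binom{1}{e^{-a_i((k+1)\delta-t)}}\xi^i_t\,dt.$$

By (8) and Lemma 1, with $K=\alpha=1$ and $b=0$, the deterministic matrices $F_i$ satisfy $\|F_i\|\le e^{-c\delta}$. Split $\phi=\phi^0+\phi^1$ and $\zeta=\zeta^0+\zeta^1$ into the responses to the initial value and to the forcing. Then

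$$|\phi^{0,i}_k|+|\zeta^{0,i}_k|\le Ce^{-ck\delta}(|z^i_0|+|w^i_0|). \tag{9}$$

Each of $\phi^1_k$ and $\zeta^1_k$ has the form

$$\int_0^{k\delta}Q(t)\xi_t\,dt,\qquad Q\text{ deterministic and diagonal},\quad\|Q(t)\|\le Ce^{-c(k\delta-t)}. \tag{10}$$

Apply Lemma 2 with $G=\nabla U$ and $q=Q\theta$, for an arbitrary vector $\theta$. This gives

$$E[\phi^1_k(\phi^1_k)^T]\preceq C\delta^2I,\qquad E[\zeta^1_k(\zeta^1_k)^T]\preceq C\delta^2I. \tag{11}$$

*The corrector.* Fix $n$ and define

$$\Psi_k=E\Big[\int_{k\delta}^{n\delta}\xi_t\,dt\,\Big|\,\mathcal F_{k\delta}\Big],\qquad \eta_k=\int_{k\delta}^{(k+1)\delta}\xi_t\,dt+\Psi_{k+1}-\Psi_k.$$

The $\eta_k$, $k<n$, are martingale differences. For $G=\langle\theta,\nabla U\rangle$ we have $|\nabla G|\le\frac32|\theta|$, and integration by parts gives $EG(X_0)^2\le\frac32|\theta|^2$. The Markov property and Lemma 3 then give the first of the bounds

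$$E[\Psi_k\Psi_k^T]\preceq C\delta^2I,\qquad \sum_{k=i}^{j-1}E[\eta_k\eta_k^T]\preceq C\delta^2I\quad\text{if }(j-i)\delta\le2. \tag{12}$$

The second follows from the first, Lemma 2 and orthogonality, because $\sum_{k=i}^{j-1}\eta_k=\int_{i\delta}^{j\delta}\xi_t\,dt+\Psi_j-\Psi_i$.

*The remainder.* Put $\rho=z-\phi$ and $\sigma=w-\omega$. These vanish at time zero and evolve by (8) with $g_k=K_kz_k-\phi_k$. Define

$$D=H^{-1/2}(S-M)H^{-1/2},\qquad N=I-H^{-1/2}MH^{-1/2},\qquad J_k=K_k-I+N.$$

By (A4),

$$0\preceq J_k\preceq D,\qquad J_k\preceq K_k\preceq\tfrac32I,\qquad N^2\preceq N\preceq D\preceq\ell H^{-1},\qquad \operatorname{tr}D=r.$$

We have $g_k=h_k-N\phi_k$ with $h_k=K_k\rho_k+J_k\phi_k$. To absorb the term $N\phi_k$, set

$$s_k=N(\zeta_k+\Psi_k),\qquad y_k=\rho_k+\sigma_k+s_k.$$

Since $\zeta_{k+1}+\Psi_{k+1}=\zeta_k+\Psi_k-\delta\phi_k+\eta_k$, we obtain

$$y_{k+1}=y_k-\delta h_k+N\eta_k.$$

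The hypotheses of Lemma 1 hold with $b_k^2=5\langle\phi_k,D\phi_k\rangle+|s_k|^2$. Indeed, dropping the index,

$$|J\phi|^2\le\tfrac32\langle\phi,D\phi\rangle,\qquad|N\phi|^2\le\langle\phi,D\phi\rangle,\qquad\langle\rho,J\phi\rangle^2\le\langle\rho,K\rho\rangle\langle\phi,D\phi\rangle.$$

Let $\mathcal V_k=E(|y_k|^2+|\sigma_k|^2)$. The vector $y_k-\delta h_k$ is $\mathcal F_{k\delta}$-measurable, hence orthogonal in $L^2$ to $N\eta_k$. Lemma 1 therefore gives

$$\mathcal V_{k+1}\le(1-c\alpha\delta)\mathcal V_k+C\delta\,Eb_k^2+E|N\eta_k|^2.$$

By (9), (11) and (12), we have $Eb_k^2\le C(\delta^2r+\ell R_0^2e^{-ck\delta})$. Also $\mathcal V_0\le Eb_0^2$. By (12), the terms $E|N\eta_k|^2$ sum to at most $C\delta^2r$ over each block of $\lceil1/\delta\rceil$ steps, and each such block contracts earlier contributions by $e^{-c\alpha}$. Summing the geometric series and using $\rho_k=y_k-\sigma_k-s_k$, we find for $k\le n$

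$$E|\rho_k|^2+Eb_k^2\le C\big(\kappa_H\delta^2r+\ell R_0^2e^{-c\alpha k\delta}\big). \tag{13}$$

*Position and velocity.* The position error in the original coordinates is $H^{-1/2}(\phi^0_n+\phi^1_n+\rho_n)$. By (9) and (11), its second moment is at most

$$C\big(R_0^2e^{-cn\delta}+\delta^2\operatorname{tr}H^{-1}+\mu^{-1}E|\rho_n|^2\big).$$

With (13), this proves (4).

Now let $u=2/\mu$ and $T=n\delta\ge1$. By (7), the velocity error is

$$H^{-1/2}Ae^{-AT}w_0+\int_0^TH^{-1/2}Ae^{-A(T-t)}\big[-\phi^0_k+\xi_t-(g_k+\phi^1_k)\big]\,dt,\qquad k=\lfloor t/\delta\rfloor.$$

We bound the $L^2$ norms of the four contributions, taking $c\le1$.

- The $w_0$ term is at most $Ce^{-T}R_0$, since $\|Ae^{-AT}\|\le Ce^{-T}$.
- The $\phi^0$ term is at most $Ce^{-cT}R_0$, by (9) and $\int_0^Ta_ie^{-a_i(T-t)}e^{-ct}dt\le2e^{-cT}$.
- The $\xi$ term is at most $C\delta\sqrt{ud}$. This follows from $H^{-1/2}A=\sqrt u\,A^{1/2}$ and Lemma 2 in each coordinate.
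- For the last term, use $|g_k|\le\frac32|\rho_k|+b_k$, (11), (13) and $r\le\frac32d$. Since $\|A^{1/2}e^{-At}\|\le t^{-1/2}e^{-t}$, Minkowski's inequality bounds it by $C\sqrt u\,\big(\delta\sqrt{\kappa_Hd}+\sqrt\ell\,R_0e^{-c\alpha T}\big)$.

As $\mathcal E^2\le3\kappa_Hd/\mu$, this proves (5). ∎

The next theorem shows that retuning Algorithm 1 cannot improve the count obtained under (A3), apart from the logarithm. The matrix $A$ need not commute with $H$.

**Theorem 2.** *Let $f(x)=\frac12\langle x,Hx\rangle$ and $0<\varepsilon\le\min\{\mathcal D/2,\sqrt{\operatorname{tr}H^{-1}}\}$. Run Algorithm 1 with any $u,\gamma,\delta>0$ and any symmetric $A\succ0$. If $W_2(\pi^{(k)},\pi)\le\varepsilon$ for all $k\ge n$ and all $|x^0|\le\mathcal D$, then*

$$n\ge\frac{\sqrt{\operatorname{tr}H^{-1}}}{12\,\varepsilon}.$$

**Proof:** Absorb $\gamma$ into $A$. A step multiplies the state by a matrix $F$ and adds independent centered Gaussian noise with covariance $Q$. In an eigenbasis of $A$, the blocks of $Q$ are positive multiples of the Gram matrices of $(1-e^{-as})/a$ and $e^{-as}$ on $[0,\delta]$. Hence $Q\succ0$. Put

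$$A_1=\int_0^\delta e^{-As}ds,\quad A_2=\int_0^\delta(\delta-s)e^{-As}ds,\quad J=\binom I0,\quad \Gamma=(I-F)J=u\binom{A_2H}{A_1H}.$$

Suppose for a moment that the state $(x,v)$ has law $p^*$, whose covariance we call $\Sigma_*$. One step later the state is $(J-\Gamma)x+(\int_0^\delta o_t\,dt,\ o_\delta)$. Here $o$ is a stationary Ornstein–Uhlenbeck process, independent of $x$, with covariance function $ue^{-A|t-s|}$. The second summand has covariance $u\begin{pmatrix}2A_2&A_1\\A_1&I\end{pmatrix}$. Adding the two covariances gives

$$F\Sigma_*F^T+Q=\Sigma_*+\Gamma H^{-1}\Gamma^T.$$

From a deterministic start, the covariance after $k$ steps is therefore

$$\sum_{j<k}F^jQ(F^j)^T=\Sigma_*-F^k\Sigma_*(F^k)^T+\sum_{j<k}F^j\Gamma H^{-1}(F^j\Gamma)^T.$$

For $k\ge n$, the trace of its position block is at most $(\sqrt{\operatorname{tr}H^{-1}}+\varepsilon)^2$. Since $Q\succ0$, this forces $J^TF^k\to0$. Put $T_j=J^TF^jJ$, so that $J^TF^j\Gamma=T_j-T_{j+1}$. Letting $k\to\infty$ and using Cauchy–Schwarz in the Frobenius norm,

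$$3\varepsilon\sqrt{\operatorname{tr}H^{-1}}\ge\sum_{j<n}\|(T_j-T_{j+1})H^{-1/2}\|_F^2\ge\frac1n\|(I-T_n)H^{-1/2}\|_F^2.$$

The mean of $\pi^{(n)}$ is $T_nx^0$, so $\|T_n\|\le\varepsilon/\mathcal D\le1/2$, and in particular $n\ge1$. The right side is thus at least $\operatorname{tr}H^{-1}/(4n)$. ∎

This obstruction comes from the quadratic part of $f$, and Algorithm 2 removes it.

**Theorem 3.** *Assume (A3). Run Algorithm 2 with $\gamma=1$, $u\ge2/\mu$, $A=uH$ and $\delta\le1/10$. Then*

$$W_2(\pi^{(n)},\pi)\le C\delta\,\Theta\mu\sqrt{\operatorname{tr}H^{-3}}+Ce^{-cn\delta}\big(\mathcal D+\sqrt{\operatorname{tr}H^{-1}}\big).$$

**Proof:** We keep the smoothness reduction and the notation from the proof of Theorem 1. Extend the stationary solution $(X,V)$ and $B$ to all real times. Put $G(X)=\nabla U(X)-X$.

For the scalar system $\dot\rho=a\sigma$, $\dot\sigma=-a\sigma-\rho$ with $a\ge2$, direct differentiation shows that $(\rho+\sigma)^2+\sigma^2$ decays at least like $e^{-2t}$. Let $\Gamma_i(t)$ be the value of $\rho(t)$ when $a=a_i$ and the initial value is $(0,1)$. Then $|\Gamma_i(t)|\le2e^{-t}$.

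With $\Gamma=\operatorname{diag}(\Gamma_i)$, the stationary Gaussian solution driven by $B$ has position $\bar X_t=\sqrt2\int_{-\infty}^t\Gamma(t-s)\,dB_s$. We use this solution in Algorithm 2. Variation of constants in (6) gives

$$\nabla U(X_t)-\bar X_t=G(X_t)-\int_0^\infty\Gamma(s)G(X_{t-s})\,ds=:Y_t.$$

The error of Algorithm 2 satisfies the differential equations in (7) with the new forcing $\xi_t=Y_t-Y_{\underline t}$. Statements (9) and (10) are unchanged. For each $s$, the shifted process $(X_{t-s},V_{t-s})_t$ is a stationary solution. Lemma 2 and Minkowski's inequality thus give

$$E|\phi^{1,i}_k|^2\le C\delta^2E|\nabla G_i(X_0)|^2.$$

Every row and column of $O=\nabla^2f-H$ has norm at most $\Theta\mu$. By Young's inequality,

$$\sum_i\frac{|\nabla G_i|^2}{\lambda_i}=\sum_{i,j}\frac{O_{ij}^2}{\lambda_i^2\lambda_j}\le\sum_{i,j}O_{ij}^2\Big(\frac2{3\lambda_i^3}+\frac1{3\lambda_j^3}\Big)\le\Theta^2\mu^2\operatorname{tr}H^{-3}.$$

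Consequently,

$$E|H^{-1/2}\phi_k|^2\le C\big(\delta^2\Theta^2\mu^2\operatorname{tr}H^{-3}+R_0^2e^{-ck\delta}\big). \tag{14}$$

Apply Lemma 1 with $\alpha=1/2$, $y=\rho_k+\sigma_k$ and $h=g=K_k\rho_k+(K_k-I)\phi_k$. We may take $b=\sqrt2\,|(K_k-I)\phi_k|\le\sqrt\mu\,|H^{-1/2}\phi_k|$. Iterating shows that $\mu^{-1}E|\rho_k|^2$ also obeys (14), with new constants. Since $z=\phi+\rho$ and $R_0^2\le C(\mathcal D^2+\operatorname{tr}H^{-1})$, the theorem follows. ∎

We now apply Algorithm 2 to the stiff directions and Theorem A to the others. The oscillation of the Hessian may be arbitrarily large.

**Theorem 4.** *Suppose that $H\succeq mI$ and $\|\nabla^2f(x)-H\|\le\beta m$ for all $x$, where $\beta\ge1$. Fix $0<p<3$ and $\nu>0$, and put $d_p=\sum_i(m/\lambda_i)^p$. Given $H,m,\beta,x^0,\mathcal D$ and $0<\varepsilon\le m^{-1/2}$, one can sample within $W_2$ distance $\varepsilon$ of $\pi$ with an expected number of gradient evaluations at most*

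$$C_{p,\nu}\,\beta\Big(\frac{\beta+d_p}{\varepsilon\sqrt m}\Big)^{\nu}\log^2(2+d+m\mathcal D^2).$$

**Remark:** Under (A3) one may take $m=\mu/2$ and $\beta=1$. If $\lambda_i\ge m\,i^s$ with $s>1/3$, then $d_p$ is bounded independently of $d$ for $1/s<p<3$. This includes $\lambda_i\asymp m\,i^s$ with $1/3<s<1/2$, where $\operatorname{tr}H^{-1}$ and $\operatorname{tr}H^{-2}$ both grow like powers of $d$. We know of no earlier polylogarithmic bound in that range. As in Theorem A, only gradient evaluations are counted.

**Proof:** Rescale so that $m=1$. It suffices to reach accuracy $7\beta\varepsilon$, since we may then replace $\varepsilon$ by $\varepsilon/(7\beta)$ and decrease $\nu$. Put

$$Z=2(\beta+d_p)/\varepsilon,\qquad\Lambda=\max\{4\beta^2,\ (\beta^2d_p/\varepsilon^2)^{1/(3-p)}\}.$$

In an eigenbasis of $H$, write $x=(a,b)$, where $a$ collects the $k$ coordinates with $\lambda_i\le\Lambda$. Let $H_a,H_b$ be the corresponding blocks. Since $k\le\Lambda^pd_p$, both $k$ and $\Lambda$ are at most $Z^{C_p}$. Moreover,

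$$\beta^2\operatorname{tr}H_b^{-3}\le\beta^2\Lambda^{p-3}d_p\le\varepsilon^2. \tag{15}$$

The off-diagonal block of $\nabla^2f$ has norm at most $\beta$. The diagonal blocks are bounded below by $I$ and by $(\Lambda-\beta)I\succeq3\beta^2I$. By (3), the conditional law of $a$ is $\beta$-Lipschitz in $b$ for $W_2$, and that of $b$ is $1/(3\beta)$-Lipschitz in $a$. By strong convexity, the conditional minimizers have the same Lipschitz constants. We sample each conditional law to accuracy $\varepsilon$. If one block is empty, the sampler for the other is all that is needed.

*Sampling $b$ given $a$.* The potential $f(a,\cdot)$ satisfies (A3) with $H_b$ in place of $H$ and $\beta$ in place of $\Theta\mu$. Its minimizer lies within $2\mathcal D+|a-a^0|$ of $b^0$. By (15) and Theorem 3, a small universal step size gives accuracy $\varepsilon$ in $C\log(Z+d+\mathcal D+|a-a^0|)$ steps.

*Sampling $a$ given $b$.* We have $\nabla_a^2f\preceq H_a+\beta I\preceq3\beta\,\nabla^2_af$. In the variable $z=(H_a+\beta I)^{1/2}a$, the conditional potential $F$ therefore satisfies $I/(3\beta)\preceq\nabla^2F\preceq I$. Gradient descent from the image of $a^0$ finds a point $z_0$ within distance 1 of the minimizer $z^*$ in $C_p\beta\log(Z+\mathcal D+|b-b^0|)$ steps. In particular $|\nabla F(z_0)|\le1$.

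Integration by parts gives $E|z-z^*|^4\le9\beta^2k(k+2)$ under the conditional law. Projection onto the ball of radius $\varrho$ about $z_0$ moves $z$ by at most $|z-z_0|^2/\varrho$. For $\varrho=C\beta k/\varepsilon$, it thus changes that law by at most $\varepsilon/2$ in $W_2$.

Apply Theorem A with $\tau=(\varepsilon/4\varrho)^2$, appending a Gaussian coordinate if $k=1$, and project its output onto this ball. The $W_2$ error is at most $2\varrho\sqrt\tau+\varepsilon/2=\varepsilon$. Returning to the variable $a$ does not increase it. All parameters in Theorem A are at most $Z^{C_p}$, so with a small enough exponent there this call costs at most $C_{p,\nu}\beta Z^{\nu/2}$.

*Alternation.* Start from $a_0=a^0$, and draw $b_j$ given $a_j$, then $a_{j+1}$ given $b_j$. Let $\epsilon_j$ be the $W_2$ distance from the law of $a_j$ to the $a$-marginal of $\pi$. Since $E_\pi|x-x^*|^2\le d$, we have $\epsilon_0\le\mathcal D+\sqrt d$. The Lipschitz bounds give

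$$\epsilon_{j+1}\le\varepsilon+\beta\Big(\varepsilon+\frac{\epsilon_j}{3\beta}\Big)\le2\beta\varepsilon+\frac{\epsilon_j}3.$$

After $C\log(Z+d+\mathcal D)$ rounds, $\epsilon_j\le4\beta\varepsilon$. The law of $(a_j,b_j)$ is then within $\varepsilon+\frac43\epsilon_j\le7\beta\varepsilon$ of $\pi$.

The same inequalities bound $E|a_j-a^0|$ and $E|b_j-b^0|$ by $C(\beta+\mathcal D+\sqrt d)$ in every round. By Jensen's inequality, a round costs at most $C_{p,\nu}\beta\,(Z^{\nu/2}+\log(Z+d+\mathcal D))$ in expectation. Multiplying by the number of rounds and absorbing powers of $\log Z$ gives the bound. ∎

It remains to prove the four lemmas. The first is a deterministic estimate for one step.

**Lemma 1.** *Let $A\succeq2I$, $0<\delta\le1/10$, $\Pi=I-e^{-A\delta}$, and $\alpha I\preceq K\preceq\frac32I$ with $0<\alpha\le1$. Let $\rho,\sigma,y,g,h$ be vectors and put $\tau=\langle\rho,K\rho\rangle^{1/2}$. Suppose that $|y-\rho-\sigma|$, $|g-K\rho|$ and $|h-K\rho|$ are at most $b$, and that $|\langle\rho,h-K\rho\rangle|\le b\tau$. Then*

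$$|y-\delta h|^2+|(I-\Pi)\sigma-\Pi A^{-1}g|^2\le(1-c\alpha\delta)(|y|^2+|\sigma|^2)+C\delta b^2.$$

**Proof:** We have $1.8\,\delta I\preceq\Pi\preceq I$ and $\Pi\preceq\delta A$. Convexity of the square in each eigendirection of $A$ gives

$$|(I-\Pi)\sigma-\Pi A^{-1}g|^2\le\langle\sigma,(I-\Pi)\sigma\rangle+\langle g,\Pi A^{-2}g\rangle\le(1-1.8\,\delta)|\sigma|^2+\tfrac\delta2|g|^2.$$

Since $|K\rho|^2\le\frac32\tau^2$, the left side in the lemma exceeds $|y|^2+|\sigma|^2$ by at most $\delta$ times

$$-2\langle y,h\rangle+0.1|h|^2+0.5|g|^2-1.8|\sigma|^2\le-1.1\tau^2+\sqrt6\,\tau|\sigma|-1.8|\sigma|^2+Cb(\tau+|\sigma|+b).$$

The quadratic form in $(\tau,|\sigma|)$ is negative definite, because $6<4\cdot1.1\cdot1.8$. So the right side is at most $-c(\tau^2+|\sigma|^2)+Cb^2$. Finally, $\alpha(|y|^2+|\sigma|^2)\le C(\tau^2+|\sigma|^2+b^2)$. ∎

In the next two lemmas, $(X,V)$ is a stationary solution of (6) with $U$ smooth as above. Lemma 2 bounds the error from freezing the gradient as if it were white noise of amplitude $\delta$, whatever the friction.

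**Lemma 2.** *Let $G:\mathbb R^d\to\mathbb R^j$ be smooth and Lipschitz, with Jacobian $G'$. Let $T$ be a multiple of $\delta$, and let $q:[0,T]\to\mathbb R^j$ be bounded, measurable and deterministic. Then*

$$E\Big(\int_0^T\langle q(t),G(X_t)-G(X_{\underline t})\rangle\,dt\Big)^2\le\delta^2\int_0^TE|G'(X_0)^Tq(t)|^2\,dt.$$

**Proof:** Put $\Phi_s=G'(X_s)^T\int_s^{\underline s+\delta}q(t)\,dt$. The paths of $X$ are $C^1$, so by Fubini's theorem the integral on the left equals $I_1=\int_0^T\langle\Phi_s,dX_s\rangle$. The paths of $\Phi$ have bounded variation. We may therefore define, as a pathwise Riemann–Stieltjes integral,

$$I_2=\int_0^T\langle\Phi_s,\ dV_s+\nabla U(X_s)\,ds\rangle.$$

By (6), $I_2+I_1=\sqrt2\int_0^T\langle\Phi_s,dB_s\rangle$. This coincides with the Itô integral because $\Phi$ is adapted.

The reversed process $(X_{T-s},-V_{T-s})$ solves (6) with another Brownian motion $\hat B$, and $\Phi_{T-s}$ is adapted to its filtration. Reversal preserves $I_2$ and changes the sign of $I_1$. Hence $I_2-I_1=\sqrt2\int_0^T\langle\Phi_{T-s},d\hat B_s\rangle$. By the Itô isometry,

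$$EI_1^2\le\tfrac12E(I_2+I_1)^2+\tfrac12E(I_2-I_1)^2=2\int_0^TE|\Phi_s|^2ds.$$

Stationarity and Cauchy–Schwarz give

$$E|\Phi_s|^2\le(\underline s+\delta-s)\int_{\underline s}^{\underline s+\delta}E|G'(X_0)^Tq(t)|^2dt.$$

The first factor integrates to $\delta^2/2$ over each step. ∎

Let $P_t$ be the semigroup of (6). Write $\|\cdot\|_2$ and $(\cdot,\cdot)$ for the norm and inner product in $L^2$ of its invariant law.

**Lemma 3.** *Let $G$ be a smooth Lipschitz real function of $X$, and put $\psi_j=\int_0^{j\delta}(P_t-P_{\underline t})G\,dt$. If $\delta\le c$, then for all $j$,*

$$\|\psi_j\|_2\le C\delta(\|G\|_2+\|\nabla G\|_2).$$

**Proof:** We first show that, uniformly in $A\succeq2I$,

$$\|(P_{t+s}-P_t)\varphi\|_2\le Cs\|\varphi\|_2\qquad(t\ge2,\ s\ge0). \tag{16}$$

Fix a displacement $\theta=(z_0,w_0)$ of the initial state. With $\chi(t)=1-3t^2+2t^3$, define

$$\bar z(t)=z_0+(I-e^{-At})w_0,\qquad z=\chi\bar z,\qquad w=A^{-1}\dot z.$$

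Then $(z,w)$ equals $\theta$ at time 0 and vanishes at time 1. Also $z+w=\chi\,(z_0+w_0)+\dot\chi A^{-1}\bar z$. Hence $|z|$ and $|\dot z+\dot w|$ are at most $C|\theta|$ on $[0,1]$.

Adding $(z,w)$ to a solution of (6) gives a solution in which $\sqrt2\,dB$ has the extra drift

$$\dot z+\dot w+\nabla U(X+z)-\nabla U(X).$$

This drift has size at most $C|\theta|$, and the two solutions agree at time 1. The associated Girsanov density has variance at most $e^{C|\theta|^2}-1$. By Cauchy–Schwarz, displacing the initial state by $\theta$ changes $P_1\varphi$ by at most $\big((e^{C|\theta|^2}-1)P_1(\varphi^2)\big)^{1/2}$, for bounded $\varphi$. Letting $\theta\to0$ and integrating, we get

$$\|\nabla P_t\varphi\|_2\le C\|\varphi\|_2\qquad(t\ge1,\ \varphi\in C_c^\infty).$$

The same holds for the adjoint $P_t^*$, which is conjugate to $P_t$ under $V\mapsto-V$.

Integration by parts shows that the generator $\mathcal L$ of (6) satisfies

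$$(\varphi_1,\mathcal L\varphi_2)=(\nabla_V\varphi_1,\nabla_X\varphi_2)-(\nabla_X\varphi_1,\nabla_V\varphi_2)-(\nabla_V\varphi_1,\nabla_V\varphi_2).$$

The matrix $A$ does not appear as a coefficient. The identity applies to the images of $C_c^\infty$ functions under $P_t$ and $P_t^*$, which are smooth with bounded derivatives. Thus, for $\varphi_1,\varphi_2\in C_c^\infty$ and $t\ge2$,

$$\Big|\frac d{dt}(\varphi_1,P_t\varphi_2)\Big|=|(P_1^*\varphi_1,\mathcal LP_{t-1}\varphi_2)|\le C\|\varphi_1\|_2\|\varphi_2\|_2.$$

This proves (16) by density.

Now choose $i$ with $T=i\delta\in[2,3]$, and put $\bar P=\delta^{-1}\int_0^\delta P_s\,ds$. Decompose

$$\psi_j=(I-P_T)\psi_j+P_T\bar P\psi_j+P_T(I-\bar P)\psi_j.$$

Since $\psi_j=\sum_{k<j}P_{k\delta}\psi_1$, the first term equals $(I-P_{j\delta})\psi_i$. By Lemma 2 with $q=1$ and conditional Jensen, its norm is at most $2\sqrt3\,\delta\|\nabla G\|_2$. For the second term,

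$$\bar P\psi_j=\frac1\delta\int_0^{j\delta}P_t\psi_1\,dt=\frac1\delta\int_0^\delta\!\!\int_0^s(P_{j\delta+t}-P_t)G\,dt\,ds$$

has norm at most $\delta\|G\|_2$. By (16), the third term has norm at most $C\delta\|\psi_j\|_2$. It is absorbed on the left when $\delta\le c$. ∎

**Lemma 4.** *Under (A4), $E_\pi|x-x^*|^2\le\kappa_H\mathcal E^2$.*

**Proof:** Let $\hat x$ and $\Sigma$ be the mean and covariance of $\pi$. We have $\Sigma\preceq M^{-1}\preceq\kappa_HH^{-1}$. The convex function $F(y)=E_\pi f(y+x-\hat x)$ is minimized at $\hat x$, because $E_\pi\nabla f=0$. By Taylor's formula,

$$\tfrac12\operatorname{tr}(M\Sigma)\le F-f\le\tfrac12\operatorname{tr}(S\Sigma).$$

Therefore

$$\frac{\mu}{2\kappa_H}|\hat x-x^*|^2\le f(\hat x)-f(x^*)\le\tfrac12\operatorname{tr}((S-M)\Sigma)\le\tfrac12\kappa_Hr.$$

Adding $\operatorname{tr}\Sigma\le\kappa_H\operatorname{tr}H^{-1}$ to the resulting bound on $|\hat x-x^*|^2$ finishes the proof. ∎

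## 4. Conclusion

Under the hypothesis of [1], scaled underdamped Langevin MCMC needs $\sqrt{\operatorname{tr}H^{-1}}/\varepsilon$ steps, up to a logarithm and a universal constant, and the condition number plays no role. Treating the quadratic part exactly lowers the relevant trace to that of $H^{-3}$. This in turn gives subpolynomial bounds in the effective dimension $d_p$ for every $p<3$. We have not computed the constants. We also leave open whether the term $\kappa_Hr/\mu$ in $\mathcal E^2$ is sharp, and whether Theorem 4 extends to $p\ge3$.

## References

[1] T. Zajic. Non-asymptotic error bounds for scaled underdamped Langevin MCMC. arXiv:1912.03154, 2019.

[2] X. Cheng, N. Chatterji, P. Bartlett, M. Jordan. Underdamped Langevin MCMC: a non-asymptotic analysis. COLT, 2018.

[3] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.

[4] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026.

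[5] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

[6] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

[7] Z. Zou, M. Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448, 2026.

[8] F. Pedrotti, P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.

[9] K. Kim, S. Gruffaz, J. W. Park, A. Durmus. Analysis of kinetic Langevin Monte Carlo under the stochastic exponential Euler discretization from underdamped all the way to overdamped. arXiv:2510.03949, 2025.

[10] N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.

[11] Y. Freund, Y.-A. Ma, T. Zhang. When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. J. Mach. Learn. Res. 23, 2022.

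[12] S. Zhang, Q. Di, X. Li, Q. Gu. Dimension-independent convergence of underdamped Langevin Monte Carlo in KL divergence. arXiv:2603.02429, 2026.

[13] K. Schuh. Convergence and non-asymptotic error analysis for kinetic Langevin samplers using the exact harmonic Langevin integrator. arXiv:2605.24070, 2026.

[14] G. Da Prato, A. Debussche. Strong solutions to the stochastic quantization equations. Ann. Probab. 31, 2003.

[15] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque 157–158, 1988.

[16] A. Guillin, F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. J. Differential Equations 253, 2012.

[17] T. Cui, K. Law, Y. Marzouk. Dimension-independent likelihood-informed MCMC. J. Comput. Phys. 304, 2016.

[18] T. Lelièvre, M. Rousset, G. Stoltz. *Free Energy Computations: A Mathematical Perspective*. Imperial College Press, 2010.
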